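# A Sharp Sampling Threshold for Stabilizing Cooperative Graphon Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphon mean-field subsampling, each of $n$ cooperating agents acts on a histogram of $\kappa$ randomly drawn neighbors. Existing guarantees require $\kappa$ to grow with the horizon and the accuracy. We ask how many samples are needed to keep the population at an unstable target distribution, and find a threshold that depends on neither. Above it, a periodic finite-memory policy holds the population for a time exponential in $n$. Below it, every policy can lose control within $O(\log n)$ steps, even with unlimited memory, known positions and shared randomness. As the strength $b$ of the actions tends to zero, the threshold is $(\frac{\pi}{2}\beta^*(W)^2+o(1))/b^2$, where $\beta^*(W)$ is the critical gain of a deterministic control problem on the graphon $W$. For two states on the complete graph, it is proportional to $(\rho^{2/3}-1)^3$, where $\rho$ is the growth factor of the instability. In a model where the complete graph requires arbitrarily many samples, a suitable graphon requires only one.

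## 1. Introduction

Large teams often work best in configurations that do not sustain themselves. A fleet may be most productive when evenly divided between two tasks, while interactions between its members amplify any imbalance. Keeping such a configuration requires feedback, and in a large network each agent can observe only a few others.

Anand, Hoffmann, Liaw and Wierman (2026) introduced graphon mean-field subsampling (GMFS) for this setting. At each step, every agent draws $\kappa$ neighbors in proportion to their graphon weights and sees the histogram of their states. After normalization by the horizon $H=1/(1-\gamma)$, their optimality gap is $\tilde O(H/\sqrt\kappa)$. The analysis charges each agent for its estimation error, so the bound says nothing once $H$ exceeds $\sqrt\kappa$.

Independent estimation errors, however, average out across a population. The quantity that sampling does limit is how strongly the population can react to a small deviation. This suggests a different question:

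> *How many neighbors must each agent sample to keep the population at an unstable target, and how does this number depend on the graphon?*

### 1.1 Contributions

- **Algorithm (§3).** We construct a periodic policy in which each agent correlates its recent histograms with a fixed template and acts on the sign of the result. A constant $\kappa$ suffices for exponentially long horizons.
- **Sharp threshold (§4, §5).** For finite state and action spaces, we determine the required $\kappa$, including its leading constant, as the actions become weak. The lower bound covers every policy that uses the GMFS observations.
- **Dependence on the graphon (§4).** For two states, we obtain a closed form on the complete graph and a spectral upper bound on every graphon. We also construct graphons on which the threshold falls to $\kappa=1$.

### 1.2 Related Literature

**Mean-field RL and subsampling.** Subsampling was developed for homogeneous teams by Anand, Karmarkar and Qu (2025). GMFS combines it with graphon mean-field control (Hu et al., 2023). Mondal et al. (2022) show that policies with no neighbor observations are near-optimal when the initial distribution is known and the discount factor is small enough. These results do not cover unstable dynamics over long horizons with fixed $\kappa$.

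**Stabilizing large populations.** The closest result is arXiv:2612.45336, which treats continuous-state swarms. It proves local stabilization for exponentially long times when empirical moments of the whole population are broadcast to the agents. It also reports numerically that open-loop control fails after about $\log n$ time. In the finite-state graphon model, we obtain the exponential lifetime without any broadcast, and prove a matching lower bound on the observations required. Oyama et al. (2015) study how sample size affects stability under a fixed best-response rule, whereas we optimize over rules.

**Control with limited information.** Data-rate theorems give the communication that one controller needs to stabilize a plant (Tatikonda and Mitter, 2004; Nair and Evans, 2004; Kostina et al., 2022). Over a Gaussian channel, a scalar plant with growth factor $\rho$ needs a signal-to-noise ratio above $\rho^2-1$ (Braslavsky et al., 2007). Our many controllers have independent observations and bounded actions, which leads to a different law. Our bound on their response is an $L^1$ relative of the fluctuation–response inequality (Dechant and Sasa, 2020).

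**Other related work.** We borrow several ideas from control. These are modal decomposition of networks (Pecora and Carroll, 1998; Gao and Caines, 2020), time-varying decentralized feedback (Anderson and Moore, 1981), and signaling through the plant (Witsenhausen, 1968). Our one-sample construction uses the fact that small perturbations can move a vector between directions with nearly equal growth rates (Bochi and Morris, 2015). For other stabilizing effects of heterogeneity, see Montanari et al. (2026).

## 2. Preliminaries

**Notation.** The state and action sets $\mathcal S,\mathcal A$ are finite, and $e_s$ is the point mass at $s$. Policies are denoted by $\psi$. Positive constants $C,c$ may change between lines and never depend on $n$.

**Graphons.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its normalized operator is
$$(\bar Wx)(\alpha)=\frac{\int W(\alpha,\alpha')x(\alpha')\,d\alpha'}{\int W(\alpha,\alpha')\,d\alpha'}.$$
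Agent $i$ has position $\alpha_i=i/n$. Its weights $\bar w_{ij}$ are proportional to $W(\alpha_i,\alpha_j)$ for $j\ne i$, vanish for $j=i$, and sum to one.

### 2.1 Problem Formulation

**Agent dynamics.** The neighborhood distribution of agent $i$ is $g_i(t)=\sum_j\bar w_{ij}e_{s_j(t)}$. Fix a kernel $P(\cdot\mid s,a,g)$ and a baseline policy $\bar\psi(a\mid s)$. Put
$$\bar P_g(s,\cdot)=\sum_a\bar\psi(a\mid s)P(\cdot\mid s,a,g),\qquad \Delta(s,a,g)=P(\cdot\mid s,a,g)-\bar P_g(s,\cdot).$$
Given the current states and actions, agents move independently according to
$$s_i(t+1)\sim \bar P_{g_i(t)}(s_i(t),\cdot)+b\,\Delta(s_i(t),a_i(t),g_i(t)).$$
The *action strength* $b\in(0,1]$ is the probability that the chosen action overrides the baseline. Every $b$ gives an instance of the GMFS model, and $b=1$ gives the kernel $P$ itself.

**Sampling policies.** At time $t$, agent $i$ sees its own state and the histogram of the states of $\kappa$ fresh independent draws from $\bar w_{i,\cdot}$. A *sampling policy* may use the agent's whole history, its index, the time, the model, and private or shared randomness. Agents do not see the labels of sampled neighbors or exchange messages.

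**Team objective.** The target is a distribution $\mu$ with $\mu\bar P_\mu=\mu$. On $\mathcal V=\{v\in\mathbb R^{\mathcal S}:\sum_s v(s)=0\}$, use the norm $|v|^2=\sum_s v(s)^2/\mu(s)$. Let $D(t)=\max_i|g_i(t)-\mu|$. In an *$\varepsilon$-start*, the initial states are independent and each has a law within $\varepsilon$ of $\mu$. The agents are not told these laws.

**Definition 2.1 (Holding).** We say that $\kappa$ samples *hold* $\mu$ if there are $C,c,\varepsilon_0>0$ and, for every large $n$, a sampling policy with the following property. For every $\varepsilon\in[n^{-1/4},\varepsilon_0]$ and every $\varepsilon$-start,
$$\Pr\big[D(t)\le C\varepsilon\text{ for all }t\le e^{cn\varepsilon^2}\big]\ge1-e^{-cn\varepsilon^2}.$$
Let $\kappa^*(b,W)$ be the least such $\kappa\ge1$.

Given a local reward $r(s,a,g)$, let $V^\psi$ be the discounted team return, with rewards averaged over agents. Let $V^*$ be the optimum for a controller that sees all states. We write $\operatorname{Gap}(\psi)=(1-\gamma)\sup\mathbb E[V^*-V^\psi]$, where the supremum is over $n^{-1/4}$-starts.

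**Motivating example.** In the *balancing model*, $\mathcal S=\mathcal A=\{\pm1\}$ and the imbalance is $M(g)=g(1)-g(-1)$. For $\rho>1$, let
$$\mathbb E[s'\mid s,a,g]=f_\rho(M(g))+\tfrac b2a,\qquad f_\rho(x)=\tfrac14\tanh(4\rho x),\qquad r(s,a,g)=-|M(g)|.$$
The baseline and the target are uniform. Without feedback, a small imbalance grows by a factor $\rho$ per step.

## 3. Periodic Template Voting

The following assumptions apply throughout.

**Assumption 3.1 (Graphon).** $W\ge w_0>0$, and $[0,1]$ has a finite partition into nondegenerate intervals, called pieces, such that $W$ is Lipschitz on each product of pieces.

This includes positive block graphons and the exponential distance-decay graphons of GMFS.

**Assumption 3.2 (Transitions).** $P$ is twice continuously differentiable in $g$, and its entries are at least $p_0>0$.

**Assumption 3.3 (Actions).** Each set $U_s=\operatorname{conv}\{\Delta(s,a,\mu):a\in\mathcal A\}$ is symmetric about zero, and $U=\sum_s\mu(s)U_s$ has nonempty interior in $\mathcal V$.

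Symmetry is automatic for two actions and a uniform baseline. Let $\|\cdot\|_U$ be the norm with unit ball $U$. Define linear maps on $\mathcal V$ by
$$Av=v\bar P_\mu,\qquad Bv=\frac{d}{d\theta}\,\mu\bar P_{\mu+\theta v}\Big|_{\theta=0}.$$
Under the baseline, a small deviation $x:[0,1]\to\mathcal V$ evolves to first order by $J=A+B\bar W$.

**Definition 3.4 (Critical gain).** Starting from a bounded measurable $x_0:[0,1]\to\mathcal V$, consider
$$x_{t+1}=Ax_t+By_t+u_t,\qquad y_t=\bar Wx_t,\qquad I_t(\alpha)=\Big(\sum_{j\le t}|y_j(\alpha)|^2\Big)^{1/2}.\tag{1}$$
Measurable controls are *$(\beta,\eta)$-admissible* if $\|u_t(\alpha)\|_U\le\beta I_t(\alpha)+\eta$ for all $t,\alpha$. The profile $x_0$ is *$(\beta,\eta)$-erasable* if such controls can make $x_t=0$ at a finite time. The *critical gain* is
$$\beta^*(W)=\inf\{\beta>0:\text{ every }x_0\text{ is }(\beta,\eta)\text{-erasable for every }\eta>0\}.$$

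The quantity $\kappa I_t(\alpha)^2$ is the Fisher information that an agent's samples carry about the amplitude of the deviation. Thus the control available at a position grows with the evidence collected there.

Our policy consists of *blocks*. A block implements one erasing trajectory $(y_t,u_t)$, which we call its template. Agents clear their memory between blocks.

**Algorithm 1: Offline design, given $\beta>\beta^*(W)$.**

1. Choose a basis $v_1,\dots,v_d$ of the spectral subspace of $J$ for eigenvalues of modulus at least one.
2. For each $k$, pass $v_k$ through the linearizations of the blocks built so far. If the result $x$ has $\bar Wx\ne0$, append a block whose template erases $x$ with $(\beta,0)$-admissible controls.
3. Put a long stretch of baseline steps in front, and repeat the whole sequence periodically.

**Algorithm 2: Online execution at position $\alpha$, in step $t$ of a block.**

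1. Draw $\kappa$ neighbors and store their histogram $\hat g_t$.
2. Compute $Z=\kappa\sum_{j\le t}\sum_s y_j(\alpha)(s)\,\hat g_j(s)/\mu(s)$.
3. Vote by comparing $Z$ with its median under $\mu$.
4. Use the vote to choose between two mixed actions with opposite effects, as specified in Lemma B.2.

## 4. Theoretical Guarantees and Analysis

**Theorem 4.1 (Sampling threshold).**

*(a) There is a constant $C_1$, depending only on $(P,\bar\psi,\mu)$, such that $\kappa$ samples hold $\mu$ whenever*
$$\beta_-(b,\kappa):=b\Big((1-C_1b)\sqrt{2\kappa/\pi}-C_1\Big)>\beta^*(W).$$
*The policy's period and memory do not depend on $n$.*

*(b) For every $\beta<\beta^*(W)$, there are $\delta,b_0,C>0$ with the following property. Suppose $b\le b_0$ and $b\sqrt{2\kappa/\pi}\le\beta$. For all large $n$, every $\varepsilon\in[n^{-1/4},\delta]$ and every sampling policy, some $\varepsilon$-start satisfies*
$$\Pr\big[D(t)>\delta\text{ for some }t\le C\log(1/\varepsilon)\big]\ge\tfrac13.$$

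*Consequently,*
$$\lim_{b\to0}b^2\kappa^*(b,W)=\frac\pi2\,\beta^*(W)^2.$$

**Proposition 4.2.** *For every $W$, $\beta^*(W)\le\max_{|v|=1}\|Bv\|_U$. If $J$ has spectral radius greater than one, then $\beta^*(W)>0$.*

An agent can simulate a smaller $b$ by mixing its action with the baseline. Hence for every $b$, including $b=1$, one finite $\kappa$ holds $\mu$ on all graphons satisfying Assumption 3.1.

For two states, identify $\mathcal V$ isometrically with $\mathbb R$. Then $A$ and $B$ are numbers and $U=[-\bar u,\bar u]$. Put $\varphi(\rho)=(\rho^{2/3}-1)_+^{3/2}$.

**Theorem 4.3 (Two states).**

*(a) On the complete graph $W\equiv1$, we have $\bar u\beta^*=\varphi(|A+B|)$. Thus, if $\rho=|A+B|>1$,*
$$\kappa^*\sim\frac{\pi}{2}\cdot\frac{(\rho^{2/3}-1)^3}{b^2\bar u^2}\qquad(b\to0).$$

*(b) For every $W$,*
$$\bar u\beta^*(W)\le\max_\lambda\frac{\varphi(|A+\lambda B|)}{|\lambda|},$$
*where $\lambda$ ranges over the nonzero eigenvalues of $\bar W$. If $AB\ge0$, the complete graph has the largest critical gain of all graphons.*

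*(c) If $A=0$, there are block graphons with arbitrarily small critical gain, whatever the value of $B$.*

**Corollary 4.4 (Optimality gap).** *In the balancing model, let $H/\log n\to\infty$ and $H\le\exp(n^{1/4})$. Put $k^*=2\pi(\rho^{2/3}-1)^3$.*

*(a) On the complete graph, fix $k>0$ and let $\kappa=\lfloor k/b^2\rfloor$, with $b$ sufficiently small. If $k>k^*$, some sampling policy has gap $O(n^{-1/4})$. If $k<k^*$, every sampling policy has gap at least $c(\rho,k)>0$ for large $n$.*

*(b) For every $\rho>1$ and $b\in(0,1]$, there is a block graphon on which $\kappa=1$ holds $\mu$ and gives gap $O(n^{-1/4})$.*

**The value of memory.** If $I_t$ is replaced by the current signal $|y_t|$ in Definition 3.4, the complete-graph value $\varphi(\rho)$ becomes $\rho-1$. Memory changes the squared gain from quadratic to cubic in $\rho-1$ for mild instabilities. At $\rho=1.1$ it saves a factor of about 35.

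**Remark 4.5 (Comparison with GMFS).** Theorem 4.3 of Anand et al. (2026) bounds a single-agent value function of $(s,g)$. No bound of the form $\operatorname{poly}(H,\log\kappa)/\sqrt\kappa$ can hold, over all initial states, for the team return against a fully informed controller. Appendix F gives instances with $H=O(\log\kappa)$, uniformly bounded Lipschitz constants, and a constant normalized gap for every sampling policy.

## 5. Proof Outline

**Step 1: The response of one agent.** We drive a single agent by a prescribed sequence of neighborhood distributions. Changing that sequence changes the effect of its actions by at most about $b\sqrt{2\kappa/\pi}\,I_t$, whatever its policy. Template voting attains this bound (Appendix B). A uniform concentration estimate lets us substitute the realized neighborhood distributions (Appendix C).

**Step 2: Above the threshold.** A block designed for one profile acts linearly on all small profiles. We erase the unstable directions one at a time, as in the standard rank-reduction argument for matrix products. The resulting periodic map contracts (Appendix E).

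**Step 3: Below the threshold.** A non-erasable profile grows exponentially under every admissible control. Otherwise its present size would eventually be small compared with the evidence collected. The informed agents could then send a self-cancelling signal through the dynamics, giving everyone enough information to erase it (Appendix D). We apply this to the difference between two runs from nearby starts (Appendix E).

## 6. Conclusion

For holding an unstable target, the sample size in GMFS behaves like a channel capacity. A finite number suffices, further samples are unnecessary for a vanishing gap, and smaller numbers fail. The threshold is set by a deterministic problem on the graphon, and heterogeneity can lower it by an unbounded factor.

**Limitations and Future Work.** The guarantees are local and assume a known model. The two bounds match as $b\to0$; we do not determine the exact integer threshold at fixed $b$. The exponent $1/4$ is not optimized, and the one-sample construction may need a very large population. Computing $\beta^*(W)$ efficiently remains open, as does the case of graphons with zeros.

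---

**Outline of the Appendices.** Appendix A collects background. Appendices B and C treat one agent and concentration. Appendix D analyzes system (1). Appendix E proves Theorem 4.1, and Appendix F proves the two-state results.

## A. Mathematical Background

**Operators.** The kernel $\bar P_\mu$ is a mixture of the kernel with all rows equal to $\mu$, with weight $p_0$, and another kernel preserving $\mu$. The latter does not increase $|\cdot|$, so $\|A\|\le1-p_0$.

The operator $\bar W$ commutes with $A$ and $B$. It maps $L^1=L^1([0,1];\mathcal V)$ boundedly into the piecewise Lipschitz functions, so it is compact on $L^1$. By the analytic Fredholm theorem, the spectrum of $J$ in $\{|z|>\|A\|\}$ consists of isolated eigenvalues of finite multiplicity. Their generalized eigenvectors are bounded, by induction using $(z-A)x=B\bar Wx+(z-J)x$.

Hence $L^1=E_u\oplus E_s$, where $E_u$ is the finite-dimensional spectral subspace for $|z|\ge1$, and $\|J^\ell|_{E_s}\|\le C\vartheta^\ell$ for some $\vartheta\in(\|A\|,1)$. Write $\Pi_u,\Pi_s$ for the projections.

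**Cells.** For large $n$, assign each $\alpha$ to the nearest $\alpha_i$ in its piece, obtaining cells $Q_i$. All cells have length at most $2/n$, and all but $O(1)$ have length $1/n$. We identify an array $(v_i)$ with the corresponding step function. Assumption 3.1 gives
$$\Big|\sum_j\bar w_{ij}v_j-(\bar Wv)(\alpha)\Big|\le\frac{C\|v\|_\infty}{n}\qquad(\alpha\in Q_i).\tag{2}$$

**Normal approximation.** Let $Z$ be a sum of independent centered variables $X_k$ with $|X_k|\le L$ and total variance $\sigma^2>0$. Let $N$ be standard normal. Goldstein (2010) shows that, for every 1-Lipschitz $h$,
$$|\mathbb Eh(Z)-\mathbb Eh(\sigma N)|\le\sigma^{-2}\sum_k\mathbb E|X_k|^3\le L.\tag{3}$$

**An agent with prescribed input.** Fix the shared randomness and one agent's policy. Given a deterministic sequence $g=(g_0,g_1,\dots)$, run this agent alone. At time $t$ it receives independent samples $X_{t1},\dots,X_{t\kappa}$ from $g_t$, and its transition uses $g_t$. Let $\Phi_t(\nu,g)$ be the law of its state when $s_0\sim\nu$. Then
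$$\Phi_{t+1}=\Phi_t\bar P_{g_t}+b\,\mathbb E\Delta(s_t,a_t,g_t).\tag{4}$$
The same recursion holds conditionally on $s_0$ and all the samples. Since $A$ is a strict contraction,
$$\big|\operatorname{Law}(s_t\mid s_0,\text{samples})-e_{s_0}\bar P_\mu^t\big|\le C\big(b+\max_{j<t}|g_j-\mu|\big).\tag{5}$$

## B. The Response of One Agent

Unless stated otherwise, constants in this appendix depend only on $(P,\bar\psi,\mu)$. Put $\beta_\kappa=b\sqrt{2\kappa/\pi}$.

**Lemma B.1 (Largest response).** *Let $\delta$ be sufficiently small, and let $\nu,\nu'$ and all $g_j,g_j'$ with $j\le t$ lie within $\delta$ of $\mu$. For any policy, put*
$$x_j=\Phi_j(\nu,g)-\Phi_j(\nu',g'),\qquad y_j=g_j-g_j',\qquad I_t^2=\sum_{j\le t}|y_j|^2.$$
*Then $u_t=x_{t+1}-Ax_t-By_t$ satisfies*
$$\|u_t\|_U\le(1+C(b+\delta))\beta_\kappa I_t+C(b+\delta)(I_t+|x_0|).$$

*Proof.* By (5), both state laws stay within $C(b+\delta)$ of $\mu$. The first terms of (4) for the two inputs therefore differ by
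$$Ax_t+By_t+O\big(\delta|x_t|+(b+\delta)|y_t|\big).$$
We change $\mathbb E\Delta(s_t,a_t,g_t)$ to its primed version in three stages.

1. Change the last argument of $\Delta$. This costs $O(|y_t|)$.
2. Change the initial law and the inputs to the transitions. All the probabilities being changed are bounded below. The chain rule bounds the relative entropy of the path laws by $C(|x_0|^2+I_t^2)$, so Pinsker's inequality bounds the cost by $O(|x_0|+I_t)$.
3. Change the law of the samples through time $t$ from $Q$ to $Q'$. This costs $\int F\,d(Q-Q')$, where $F=\mathbb E[\Delta(s_t,a_t,g_t')\mid\text{samples}]$.

Given the samples, (5) shows that state $s$ has probability at most $(1+C(b+\delta))\mu(s)$. Each $U_s$ is convex and contains zero, so $\|F\|_U\le1+C(b+\delta)$.

Interpolate by $g^\theta=g'+\theta y$. The score of the sample law is
$$Z_\theta=\sum_{j\le t}\sum_{k\le\kappa}\frac{y_j(X_{jk})}{g_j^\theta(X_{jk})}.$$
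Its summands are independent, centered and $O(I_t)$, and its variance is at most $(1+C\delta)\kappa I_t^2$. By (3),
$$\|Q-Q'\|_1\le\int_0^1\mathbb E_\theta|Z_\theta|\,d\theta\le\big((1+C\delta)\sqrt{2\kappa/\pi}+C\big)I_t.$$

This proves the stated bound with an additional term $C\delta|x_t|$, and likewise at earlier times. For small $\delta$, it follows that
$$|x_{j+1}|\le(1-p_0/2)|x_j|+C\big((1+\beta_\kappa)I_j+|x_0|\big).$$
Thus $|x_t|\le C((1+\beta_\kappa)I_t+|x_0|)$, and the additional term is absorbed. ∎

**Lemma B.2 (Attaining the response).** *Suppose $\beta_-(b,\kappa)>0$. Let $y_t,u_t\in\mathcal V$, for $t<T$, satisfy $\|u_t\|_U\le\beta_-(b,\kappa)I_t$. There are a $T$-step rule and linear maps $K_t:\mathcal V^{t+1}\to\mathcal V$ such that $K_ty_{0:t}=u_t$. Moreover, for every initial law $\nu$ and input $\mu+z$, the deviations $x_t=\Phi_t(\nu,\mu+z)-\mu$ satisfy*
$$x_{t+1}=Ax_t+Bz_t+K_tz_{0:t}+O\big(\bar z_t(\bar z_t+|x_0|)\big),\qquad \bar z_t=\max_{j\le t}|z_j|.\tag{6}$$
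*The bounds on $K_t$ and on the remainder depend only on $T$, $\kappa$ and the model. The rule depends measurably on $(y,u)$.*

*Proof.* Call the constant input $\mu$ *nominal*. Define the rule by induction on $t$. If $I_t=0$, play the baseline and take $K_t=0$. Otherwise let
$$Z=\sum_{j\le t}\sum_{k\le\kappa}\frac{y_j(X_{jk})}{\mu(X_{jk})},$$
and let $m_Z$ be its least nominal median. Put $Y=\operatorname{sign}(Z-m_Z)$, choosing its value on ties in $[-1,1]$ so that $\mathbb EY=0$ nominally. By (3),
$$\mathbb E[YZ]=\mathbb E|Z-m_Z|\ge\big(\sqrt{2\kappa/\pi}-C\big)I_t.\tag{7}$$

Let $e(s_0,s_t)$ be the nominal conditional mean of $Y$ given $(s_0,s_t)$. It is zero for $t=0$. For $t\ge1$, (5) gives $\mathbb E[Y\mathbf 1_{s_t=s}\mid s_0]=O(b)$, while $\Pr[s_t=s\mid s_0]\ge p_0$. Hence $|e|\le C_0b$. Define the centered vote
$$Y'=\frac{Y-e(s_0,s_t)}{1+C_0b}\in[-1,1].$$

For $w\in U$, choose $w_s\in U_s$ with $\sum_s\mu(s)w_s=w$. Choose mixed actions $\psi_\pm(\cdot\mid s)$ under which $\Delta(s,\cdot,\mu)$ has mean $\pm w_s$. These choices can be made continuous in $w$, by making them at the vertices of a triangulation of the polytope $U$ and interpolating. The agent plays
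$$\tfrac12(1+Y')\psi_++\tfrac12(1-Y')\psi_-.$$

Under nominal input, the mean effect of this action given $s_0$ is $b\,\mathbb E[Y'w_{s_t}\mid s_0]=0$. So the last term of (4) is linear in $\nu$ and vanishes at $z=0$. Its first two derivatives in $z$ are bounded in terms of $T$, $\kappa$ and the model. Let $K_t$ be its derivative in $z$ at $(\nu,z)=(\mu,0)$. Taylor expansion of (4) gives (6).

It remains to choose $w$. Compute $K_ty_{0:t}$ through the three stages in Lemma B.1. The first two contribute $O(bI_t)$. The third contributes $b\,\mathbb E[FZ]$, where (5) gives
$$F=\mathbb E[Y'w_{s_t}\mid\text{samples}]=Yw+O(b).$$
Since $\mathbb E|Z|\le\sqrt\kappa I_t$, we obtain
$$K_ty_{0:t}=b\big(\mathbb E[YZ]\,w+R(w)\big),\qquad\|R(w)\|_U\le C(1+b\sqrt\kappa)I_t,$$
with $R$ continuous. If $C_1$ is large enough, (7) shows that
$$w\longmapsto\frac{u_t/b-R(w)}{\mathbb E[YZ]}$$
maps $U$ into itself. Brouwer's theorem gives a fixed point, at which $K_ty_{0:t}=u_t$. The equation is Borel in the data and continuous in $w$, so its lexicographically least solution is measurable. ∎

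## C. Concentration

Let $\nu_i$ be agent $i$'s initial law. Define $m_i(t)=\Phi_{i,t}(\nu_i,g_i(\cdot))$ by substituting the realized input into that agent's deterministic map $\Phi_{i,t}$.

**Lemma C.1.** *Fix $\kappa$ and $K$. For large $n$, consider any independent initial states and any sampling policy with its shared randomness fixed. If $T\le K\log n$ and $n^{-0.3}\le\xi\le1$, then with probability at least $1-e^{-cn\xi^2}$,*
$$\max_{i,\ t\le T}\Big|g_i(t)-\sum_j\bar w_{ij}m_j(t)\Big|\le\xi.$$

*Proof.* Generate each sampled state and each transition by comparing a fresh uniform variable with the cumulative probabilities of its distribution. Since labels are not observed, this gives the correct joint law. Each agent's trajectory is then a function of its input and its own independent random variables.

Put $h=n^{-0.31}$ and divide the pieces into $O(1/h)$ intervals of length at most $h$. Inputs of agents in one interval always differ by $O(h)$. So the realized inputs lie within $Ch$ of an array $\tilde g$ that is constant on each interval at each time and takes values in a fixed $h$-net of the simplex. The number of such arrays is
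$$\exp\big(O(Th^{-1}\log n)\big)=\exp\big(o(n\xi^2)\big).$$

Fix $\tilde g$ and run every agent with this deterministic input, obtaining independent trajectories $\tilde s_j$. Call $j$ *fragile* if one of its $(\kappa+1)T$ uniform variables lies within $C'h$ of a cumulative probability with which it is compared. These events are independent over $j$, and each has probability $O(\kappa Th)=o(\xi)$.

For large $C'$, an agent that is not fragile has the same trajectory under all inputs within $Ch$ of $\tilde g_j$. In particular, $\Phi_{j,t}$ varies by $o(\xi)$ over those inputs.

Since $\bar w_{ij}\le C/n$, Hoeffding's inequality applies to the weighted fraction of fragile agents and to
$$\sum_j\bar w_{ij}\big(e_{\tilde s_j(t)}-\Phi_{j,t}(\nu_j,\tilde g_j)\big).$$
Both are at most a small constant times $\xi$ in size, except with probability $Ce^{-cn\xi^2}$. A union bound over $i$, $t$ and $\tilde g$ completes the proof. ∎

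## D. The Deterministic Problem

**Lemma D.1 (Removing $\eta$).** *If $\beta>\beta^*(W)$, every bounded $x_0$ with $\bar Wx_0\ne0$ is $(\beta,0)$-erasable.*

*Proof.* Let $\omega=|y_0|$, so that $\bar W\omega\ge w_0\|\omega\|_1>0$. Choose $v$ with $\|v\|_U=1$ and a linear functional $L$ with $L(v)=1$. For $\zeta\in[0,\beta]^2$, the controls
$$u_0=\zeta_0\omega v,\qquad u_1=\zeta_1\omega v,\qquad u_2=0$$
are admissible.

The equations $L(y_1(\alpha))=L(y_2(\alpha))=0$ form a triangular linear system in $\zeta$. Its coefficients are piecewise Lipschitz in $\alpha$, and both diagonal entries equal $\bar W\omega(\alpha)$. Its solutions trace finitely many Lipschitz arcs, whose closure has area zero. Choose $\zeta$ outside this closure. Then $\eta_0=\inf_\alpha I_2(\alpha)>0$.

Take $\beta'\in(\beta^*,\beta)$ and $\eta=\eta_0\sqrt{\beta^2-\beta'^2}$. Erase $x_3$ with $(\beta',\eta)$-admissible controls, and write $I_t'$ for the signal accumulated from time 3. By Cauchy–Schwarz,
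$$\beta'I_t'+\eta\le\beta\sqrt{I_t'^2+\eta_0^2}\le\beta I_t.$$
So the combined controls are $(\beta,0)$-admissible. ∎

**Lemma D.2 (Exponential growth).** *Suppose $\beta,\eta>0$ and $x_0$ is not $(\beta,\eta)$-erasable. There is $c>0$ such that, whenever the controls before time $t\ge1$ are admissible,*
$$\|y_t\|_1\ge c(1+c^2)^{(t-1)/2}.$$

*Proof.* Constants here do not depend on $t$ or on the controls. Put
$$\omega=\beta I_{t-1}+\eta,\qquad\Omega=\|\omega\|_1,\qquad\|x\|_*=\sup_\alpha\frac{|x(\alpha)|}{\omega(\alpha)+\Omega}.$$
Then $\|x\|_1\le2\Omega\|x\|_*$ and $\|\bar Wx\|_*\le C\|x\|_1/\Omega$. In particular, $J$ is uniformly bounded in this norm. Since $\|A\|<1$, equation (1) gives $|x_t|\le C\omega$ pointwise. Hence $\|x_t\|_*,\|y_t\|_*\le C$.

Suppose that $\|y_t\|_1\le c_0\Omega$. We show that $x_0$ is erasable if $c_0$ is small.

*Sending a signal.* Let $q(z)=\sum_{k=0}^dq_kz^{d-k}$, with $q_0=1$, be the characteristic polynomial of $J$ on $E_u$. Fix $v\ne0$ with $|q_k|\|v\|_U\le1$ for all $k$. Use the admissible controls $u_{t+k}=q_k\omega v$ for $0\le k\le d$, followed by zeros. Then
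$$y_{t+1}=Ay_t+B\bar Wy_t+(\bar W\omega)v.$$
It follows that $|y_t|+|y_{t+1}|\ge(w_0|v|-Cc_0)\Omega$ everywhere. For small $c_0$, the control budget from time $t+1$ onward is therefore at least $c_1(\omega+\Omega)$, with $c_1>0$ independent of $c_0$.

*Letting it decay.* For $\ell>d$,
$$x_{t+\ell}=J^\ell x_t+J^{\ell-d-1}x',\qquad x'=q(J)(\omega v)\in E_s.$$
We have $\|x'\|_*\le C$ and $\|J^jx'\|_1\le C\vartheta^j\Omega$. The identity
$$J^k=A^k+\sum_{j<k}A^{k-1-j}B\bar WJ^j$$
gives $\|J^kx'\|_*\le C(k+1)\vartheta^k$.

Next expand $J^\ell x_t$ in powers of $\bar W$. The terms of degree zero and one have total $*$-norm at most $C(\ell+1)\vartheta^\ell$. Every other term contains $\bar Wy_t$, whose supremum norm is at most $Cc_0\Omega$. Thus
$$\|x_{t+\ell}\|_*\le C(\ell+1)\vartheta^\ell+C_\ell c_0.$$
Choose $\ell$ large and then $c_0$ small. The control $u_{t+\ell}=-Jx_{t+\ell}$ is now admissible and erases the state, a contradiction.

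We conclude that $\|y_t\|_1>c_0\Omega$, and likewise at earlier times. Let $N_t^2=1+\sum_{j\le t}\|y_j\|_1^2$. Minkowski's inequality gives $\Omega\ge\min(\beta,\eta)N_{t-1}$. Hence $\|y_t\|_1\ge cN_{t-1}$ and $N_t^2\ge(1+c^2)N_{t-1}^2$, which proves the lemma. ∎

**Proof of Proposition 4.2.** If $\beta\ge\max_{|v|=1}\|Bv\|_U$, the control $u_t=-By_t$ is admissible and gives $x_t=A^tx_0$. Eventually the allowance $\eta$ erases the remainder.

Now suppose the spectral radius of $J$ exceeds one. Choose $1<r_-<r_+$ below that radius, with no spectrum in $r_-\le|z|\le r_+$. Split $x=x^++x^-$ into the spectral parts outside and inside this annulus. There is an equivalent norm with
$$\|x\|'=\max(\|x^+\|',\|x^-\|'),\qquad\|Jx^+\|'\ge r_+\|x^+\|',\qquad\|Jx^-\|'\le r_-\|x^-\|'.$$
Start at $x_0=x_0^+$ of norm one, and put $r=(r_-+r_+)/2$. Suppose that through time $t$ we have $\|x_j^-\|'\le\|x_j^+\|'$, and that $\|x_j^+\|'$ grows by a factor at least $r$ per step. Summing a geometric series gives $\|u_t\|'\le C(\beta+\eta)\|x_t^+\|'$. If $C(\beta+\eta)\le(r_+-r_-)/2$, both properties persist. So $x_0$ is not erasable for small $\beta,\eta$. ∎

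## E. Proof of Theorem 4.1

**Part (a).** Constants may now depend on $b,\kappa,W$ and the constructed policy.

*Design.* Given a $(\beta_-,0)$-admissible trajectory, apply Lemma B.2 at each position to obtain a block. Its linearization is the bounded operator on $L^1$ obtained by using $u_t(\alpha)=K_t(\alpha)y_{0:t}(\alpha)$ in (1). This operator reproduces the template from the template's initial profile, and it preserves boundedness. A block of length $T$ acts as $A^T$ on $\ker\bar W$, so it preserves that subspace.

By Lemma D.1, Algorithm 1 produces blocks whose combined linearization $\mathsf L$ maps each basis vector of $E_u$ into $\ker\bar W$. Put $\mathsf M=\mathsf LJ^N$, with $N$ so large that $\|\mathsf M\Pi_s\|\le1/2$. The range of $\mathsf M\Pi_u$ lies in $\ker\bar W$, so
$$\|\mathsf M^k\|\le\|A\|^{k-1}\|\mathsf M\Pi_u\|+\tfrac12\|\mathsf M^{k-1}\|.$$
Thus $\|\mathsf M^k\|\to0$. Repeating the sequence gives a period of some length $T$ whose linearization has norm at most $1/8$.

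Give agent $i$ the rule designed for a point $\alpha_i^*\in Q_i$. Choose these points so that the resulting step functions $K_t^{(n)}$ converge to $K_t$ in $L^1$. This is possible because uniformly random points achieve the convergence in expectation. Since $\bar W:L^1\to L^\infty$ is bounded, the linearization with coefficients $K_t^{(n)}$ has norm at most $1/4$ for large $n$.

*Long horizons.* For each time $t$, let $t_0$ be the last period boundary at or before $t-K\log n$. If there is none, use Lemma C.1 from time zero. Otherwise use it conditionally on the history at $t_0$. In both cases take $\xi=\varepsilon$.

For any fixed input, an agent's state moves between period boundaries by a Markov kernel with entries at least $p_0$. For large $K$, its law restarted at $t_0$ therefore differs from $m_i(t)$ by at most $1/n$. Put $x_t=m(t)-\mu$ and $z_t=g(t)-\mu$. By (2) and a union bound, with probability at least $1-e^{-cn\varepsilon^2}$,
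$$\|z_t-\bar Wx_t\|_\infty\le2\varepsilon\qquad\text{for all }t\le e^{cn\varepsilon^2}.$$

Work on this event and let $X_k=\|x_{kT}\|_1$. During period $k$, induction on the steps gives $\|x_t\|_1+\|z_t\|_\infty\le C(X_k+\varepsilon)$. Integrating the remainder in (6) over positions yields
$$X_{k+1}\le\tfrac14X_k+C\varepsilon+C(X_k+\varepsilon)^2.$$
Since $X_0\le\varepsilon$, we get $X_k\le C'\varepsilon$ throughout, provided $\varepsilon_0$ is small. Hence $D(t)=\|z_t\|_\infty\le C''\varepsilon$.

**Part (b).** Choose $\beta'\in(\beta,\beta^*)$. Some bounded $x_0$ is not $(\beta',\eta)$-erasable for some $\eta>0$. By scaling, assume $\|x_0\|_\infty\le1$. Let $\tilde x_0$ be its average over each cell. Piecewise Lipschitz continuity of the kernel gives $\|\bar W(x_0-\tilde x_0)\|_\infty\le C/n$.

Fix the shared randomness. Run the policy from the two $\varepsilon$-starts $\mu+\varepsilon\tilde x_0$ and $\mu$, using primes for the second run. Let $T=\lceil C_2\log(1/\varepsilon)\rceil$. Suppose that, through time $T$, both runs satisfy $D(t)\le\delta$ and the conclusion of Lemma C.1 with $\xi=n^{-0.3}$. Define
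$$\tilde x_t=\frac{m(t)-m'(t)}\varepsilon,\qquad\tilde y_t=\frac{g(t)-g'(t)}\varepsilon,\qquad\tilde I_t^2=\sum_{j\le t}|\tilde y_j|^2.$$
Apply Lemma B.1 to each agent's two realized inputs. For sufficiently small $b_0$ and $\delta\le1/2$,
$$\tilde x_{t+1}=A\tilde x_t+B\tilde y_t+\tilde u_t,\qquad\|\tilde u_t\|_U\le\beta'\tilde I_t+\eta/2.$$

Put $x_t=\tilde x_t+A^t(x_0-\tilde x_0)$ and $y_t=\bar Wx_t$. Since $\varepsilon\ge n^{-1/4}$, Lemma C.1 and (2) give $\|y_t-\tilde y_t\|_\infty\le Cn^{-0.05}$. Thus $x_t$ solves (1) with $u_t=\tilde u_t+B(\tilde y_t-y_t)$, and for large $n$,
$$\|u_t\|_U\le\beta'I_t+\eta/2+C\sqrt{T+1}\,n^{-0.05}\le\beta'I_t+\eta.$$
Lemma D.2 now gives
$$c(1+c^2)^{(T-1)/2}\le\|y_T\|_1\le2\delta/\varepsilon+o(1),$$
which is false for large $C_2$.

Hence the exit probabilities of the two runs sum to at least $1-o(1)$. This remains true after averaging over the shared randomness, so one of them is at least $1/3$.

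Finally, part (a) gives $\limsup_{b\to0}b^2\kappa^*\le\frac\pi2\beta^{*2}$. Part (b) with $\varepsilon=n^{-1/4}$ gives the matching lower limit. ∎

## F. Two States

Write $G=\beta\bar u$. After rescaling $\eta$, the constraint is $|u_t|\le GI_t+\eta$.

**Proof of Theorem 4.3(b).** Fix an eigenvalue $\lambda$ with $\rho=|A+\lambda B|\ge1$, and suppose $G|\lambda|>\varphi(\rho)$. Consider the scalar system
$$\xi_{t+1}=(A+\lambda B)\xi_t+v_t,\qquad\xi_0=1,\qquad|v_t|\le G|\lambda|S_t,\qquad S_t^2=\sum_{j\le t}\xi_j^2.$$
At each step, push as far toward zero as allowed. For $t\ge1$, the ratio $z_t=|\xi_t|/S_{t-1}$ obeys
$$z_{t+1}=\Big(\frac{\rho z_t}{\sqrt{1+z_t^2}}-G|\lambda|\Big)_+.$$
The function $\rho z/\sqrt{1+z^2}-z$ on $z\ge0$ is maximized where $1+z^2=\rho^{2/3}$, with value $\varphi(\rho)$. So $z_t$ falls by at least $G|\lambda|-\varphi(\rho)$ per step until it reaches zero.

In (1), use the feedback
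$$u_t(\alpha)=\frac{v_t}{\lambda S_t^2}\sum_{j\le t}\xi_jy_j(\alpha).$$
It is admissible by Cauchy–Schwarz. Its overall effect is a polynomial in $\bar W$ that vanishes at $\lambda$.

The operator $\bar W$ is compact and self-adjoint on $L^2$ weighted by degree. Since $|A|<1$, only finitely many eigenvalues have $|A+\lambda B|\ge1$. Run their feedbacks in succession and then apply no control. The state tends to zero in $L^2$. Therefore $y_t$, and then $x_t$, tend to zero uniformly, and the allowance $\eta$ finishes the erasure.

If $AB\ge0$, put $s=1/|\lambda|\ge1$. Then
$$\big(\varphi(|A+\lambda B|)/|\lambda|\big)^{2/3}\le\big((|A|s+|B|)^{2/3}-s^{2/3}\big)_+.$$
The right side has negative derivative wherever it is positive. So the maximum occurs at $\lambda=1$ and equals $\varphi(|A+B|)$, which part (a) identifies as the complete-graph value. ∎

**Proof of Theorem 4.3(a).** The upper bound is the spectral bound just proved. For the lower bound, let $\rho=|A+B|>1$ and $r=\rho^{1/3}$. Suppose
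$$G<\varphi(\rho)=(\rho-r)\sqrt{1-r^{-2}}.$$
Start from $x_0\equiv1$. Each $y_t$ is constant, and $y_{t+1}=(A+B)y_t+\int u_t$. If $|y_j|\ge r|y_{j-1}|$ for $1\le j\le t$, then $|y_t|\ge1$ and $I_t\le|y_t|/\sqrt{1-r^{-2}}$. For small $\eta$, this gives
$$|y_{t+1}|\ge\Big(\rho-\frac G{\sqrt{1-r^{-2}}}-\eta\Big)|y_t|\ge r|y_t|.$$
By induction, $x_0$ is not erasable. ∎

**Proof of Theorem 4.3(c).** By part (b), we may assume $|B|>1$. Given $G\in(0,1]$, put
$$\tau=\frac G{2|B|(|B|+1)}.$$
Choose $\theta\in[1/2,1)$ with $(1-\theta)|B|<\tau$, and let $m$ be least with $|B|\theta^m<1$. Index $2^m$ equal intervals by $\sigma\in\{\pm1\}^m$, and set
$$W(\sigma,\sigma')=\prod_{k=1}^m\frac{1-\theta\sigma_k\sigma_k'}{1+\theta}.$$
A product of $l$ distinct coordinates is an eigenfunction of $\bar W$ with eigenvalue $(-\theta)^l$. Put $\chi_l=\sigma_1\cdots\sigma_l$. We move an arbitrary deviation through $\chi_0,\chi_1,\dots,\chi_m$.

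First use $\eta$ to make the mean nonzero, and apply no control for a while. The constant mode eventually dominates uniformly. The nonconstant part of $By_t$ is then at most $G|y_t|$ everywhere, and one step cancels it. The state is now a nonzero multiple of $\chi_0$.

Suppose the state is a nonzero multiple of $\chi_l$, with $l<m$. Restart the clock and put $a=B(-\theta)^l$, so that $1\le|a|\le|B|$. Write
$$x_t=p_t\chi_l+q_t\chi_{l+1},\qquad q_0=0,\qquad N_t=|p_t|+|q_t|.$$
Apply $u_t=\pm\tau N_t\chi_{l+1}$, with the sign of $-aq_t$, or either sign when $t=0$. Then
$$p_{t+1}=ap_t,\qquad|q_{t+1}|=\theta|a||q_t|+\tau N_t,\qquad N_{t+1}\le(|B|+1)N_t.$$

The product $p_tq_t$ alternates in sign for $t\ge1$, and $|y_t|=\theta^l|p_t-\theta q_t\sigma_{l+1}|$. At each position, the two terms therefore add without cancellation at some time $j\in\{t-1,t\}$, where we take $j=0$ if $t\le1$. Since $\theta^l\ge1/|B|$,
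$$I_t\ge\theta^{l+1}N_j\ge\frac{N_t}{2|B|(|B|+1)}.$$
So every control of size at most $\tau N_t$ is admissible.

Because $\theta|a|+\tau>|a|$, the ratio $|q_t/p_t|$ tends to infinity. Once $|ap_t|\le\tau N_t$, use $u_t=-ap_t\chi_l$ instead. This leaves a nonzero multiple of $\chi_{l+1}$.

At level $m$ the state decays without control, and $\eta$ erases it. Thus $\bar u\beta^*(W)\le G$. ∎

**Proof of Corollary 4.4.** In the balancing model, $M$ is an isometry from $\mathcal V$ to $\mathbb R$, and $A=0$, $B=\rho$, $\bar u=1/2$. Rewards are nonpositive. A holding policy has normalized return $-O(n^{-1/4})$, since it holds for $e^{c\sqrt n}\gg H$ steps. Theorems 4.1 and 4.3 give the claim for $k>k^*$. Some finite $\kappa$ always holds $\mu$, so $(1-\gamma)\mathbb EV^*\ge-O(n^{-1/4})$ in every case.

For $k<k^*$, decrease $\delta$ in Theorem 4.1(b) until $f_\rho(\delta/2)>\delta/2$. Take $b$ small enough that $f_\rho(\delta/2)-b/2>\delta/2$. With probability at least $1/3$, the population imbalance exceeds $\delta/2$ in magnitude within $O(\log n)$ steps. Whatever the actions, monotonicity of $f_\rho$ and Hoeffding's inequality keep it there with probability $1-e^{-cn}$ per step. The normalized return is therefore at most $-\delta/6+o(1)$. This proves (a).

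For (b), the effect of an action in this model depends on neither the state nor $g$. In Lemma B.2, play an action with mean $2w\operatorname{sign}Z$, where $|w|\le1/2$. No centering is needed, and $K_ty_{0:t}=bw\,\mathbb E|Z|$ exactly. Here $Z$ is a weighted sum of independent signs, so the Khintchine inequality (Szarek, 1976) gives
$$\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/2}=\sqrt{\kappa/2}\,I_t.$$
Thus Lemma B.2 and Theorem 4.1(a) hold with $\beta_-=b\sqrt{\kappa/2}$. Theorem 4.3(c) supplies a graphon with $\beta^*(W)<b/\sqrt2$, on which one sample suffices. ∎

**Proof of Remark 4.5.** Use the balancing model on the complete graph, with $\kappa=\lfloor k/b^2\rfloor$ and $k<k^*$. Take $\varepsilon=b/(4\rho)$, and let $H\ge2$ be the exit-time bound in Theorem 4.1(b). Then $H=O(\log\kappa)$ and $\gamma^H\ge1/4$. By the preceding argument, every sampling policy has normalized return at most $-\delta/24+o(1)$ from some $\varepsilon$-start, as $n\to\infty$.

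A fully informed controller can give agent $i$ the mean action $-2f_\rho(M(g_i))/b$. With high probability this is feasible at time zero, and it makes the next states independent and uniform. Repeating it gives normalized return at least $-\varepsilon-o(1)$. The gap therefore stays bounded away from zero as $b\to0$ and $\kappa\to\infty$. ∎
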